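# Light without a manifold: Quantum dynamics on arbitrary data

Claude

*Autonomous unpublished manuscript*

**Kumar and Sarovar showed that waves generated by a graph Laplacian follow geodesics when the data lie on a smooth closed manifold. We ask what these waves do when there is no manifold. For the Gaussian kernel, we prove that every dataset, in every dimension, obeys the light cone of flat space. If the data are drawn from any doubling measure and the kernel matrix is made bistochastic, the waves converge to those of the measure's Cheeger Laplacian, down to the sampling scale for connectivity. No smoothness, rectifiability or Poincaré inequality is needed. The usual diffusion-map normalizations have a corresponding limit on every Ahlfors regular rectifiable set. As consequences, light splits with explicit coefficients where spheres cross, ignores intersections of codimension two, and stands still on the Sierpiński carpet. An example shows that some hypothesis on the measure is necessary.**

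Measurements seldom come with a guarantee of smoothness. They have edges, they mix populations of different dimensions, and they may be rough at every scale. An algorithm designed for manifolds still returns an answer on such data, and one would like to know what that answer means.

Kumar and Sarovar [1] measure distances in a dataset by timing wave packets propagated with $U^t_{\epsilon,N}=e^{-it\sqrt{\Delta_{\epsilon,N}}}$, where $\Delta_{\epsilon,N}$ is a graph Laplacian. Their quantum-classical correspondence [1, 2] identifies these times with geodesic distances under the manifold hypothesis. They also point out that the procedure is defined without that hypothesis, and they apply it to mobility records and sports statistics. What does this light do on general data? Can it arrive too early, and does it obey any wave equation at all?

Two unit spheres crossing along an equator show that something new happens. A packet reaching the crossing breaks into four equal parts, whatever the angle between the spheres, and its expected position leaves the data altogether. On the Sierpiński carpet, where any two points are joined by a path of finite length, a packet does not move at all. Both behaviors follow from one convergence theorem (Supplementary Material (SM), Section III).

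We use the construction of [1] with a Gaussian kernel and allow one additional normalization.

> **Algorithm 1.** Inputs: $X_N=\{v_1,\dots,v_N\}\subset\mathbb R^D$, a scale $\epsilon$, a state $\psi$, a time $t$.
>
> 1. Set $T_{ij}=e^{-|v_i-v_j|^2/4\epsilon}$.
> 2. Choose weights $\sigma_j>0$. The *$\lambda$-normalization* of [1, 3] is $\sigma_j=(\sum_iT_{ij})^{-\lambda}$. The *bistochastic normalization* is defined by $\sigma_i\sum_jT_{ij}\sigma_j=1/N$.
> 3. Set $A_{ij}=T_{ij}\sigma_j/\sum_lT_{il}\sigma_l$ and $\Delta_{\epsilon,N}=(I-A)/\epsilon$.
> 4. Return $e^{-it\sqrt{\Delta_{\epsilon,N}}}\psi$.

Our first result, Theorem 1, makes no assumption on the points or the weights. At distance $t+w$ from its source, with $0\le w\le t$, the wave $\cos(t\sqrt{\Delta_{\epsilon,N}})$ has amplitude at most

$$(1+\sqrt2)\exp\Big(-\frac23\,\frac{w^{3/2}}{\sqrt{\epsilon t}}\Big).$$

This is the speed of light in flat space, with a front of Airy type. Neither $N$ nor $D$ appears. At the cost of a logarithm in the resolution, distance can be measured along paths through the data. The travel time of an oscillating packet is therefore never appreciably less than the shortest-path distance.

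Our second result, Theorem 2, identifies the limiting dynamics. Every compactly supported measure $\mu$ has a canonical Laplacian $\Delta_\mu$, obtained by relaxing the energy $\int|\nabla f|^2d\mu$ of smooth functions. For doubling $\mu$ and bistochastic weights,

$$U^t_{\epsilon,N}\longrightarrow e^{-it\sqrt{\Delta_\mu}}\qquad\text{almost surely}.$$

If balls of radius $r$ have mass at least $cr^\nu$, it suffices that $N\epsilon^{\nu/2}\gg\log N$.

Both results come from one inequality. In equilibrium, a step of the random walk on any dataset has, in each direction, at most the variance of a step in flat space. It is natural that this bounds the limiting energy from above. It also bounds that energy from below, with the same constant, because the gradient of the kernel extension of a function is its covariance with the step.

Theorem 2 has no rate. In statements about coherent states, the wavelength $h$ therefore tends to zero after $N\to\infty$. We do not determine the limit of the $\lambda$-normalizations on unrectifiable data.

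# Supplementary Material

## I. OVERVIEW

Section II states and proves the two theorems. Section III computes the limiting dynamics for crossings, for mixtures of dimensions and for a fractal. Section IV constructs a density for which convergence fails. Section V discusses earlier work.

## II. METHODS AND THEORY

### II.A. Notation

We treat a weighted dataset as a measure $\sigma=\sum_j\sigma_j\delta_{v_j}$. More generally, $\sigma$ may be any nonzero finite positive measure with compact support in $\mathbb R^D$. Put

$$k(x,y)=e^{-|x-y|^2/4\epsilon},\qquad K\sigma(y)=\int k(x,y)\,d\sigma(x),\qquad Au=\frac{K(u\sigma)}{K\sigma}.$$

The function $Au$ is defined and smooth on all of $\mathbb R^D$. Multiplying $\sigma$ by a constant does not change $A$, so we assume that the *stationary measure* $\rho=(K\sigma)\sigma$ has mass one. On $L^2(\rho)$ the operator $A$ is self-adjoint and $0\le A\le I$. We write

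$$L=(I-A)/\epsilon,\qquad Q=\sqrt L,\qquad U^t=e^{-itQ}.$$

Our $\epsilon$ is one quarter of the parameter in the main text of [1].

Let $(X,Y)$ have law $k(x,y)\,d\sigma(x)\,d\sigma(y)$. Both marginals equal $\rho$. The rescaled step and the energy are

$$Z=\frac{X-Y}{\sqrt{2\epsilon}},\qquad \mathcal E(u)=\langle u,Lu\rangle=\frac{\mathbb E|u(X)-u(Y)|^2}{2\epsilon}.$$

For a sample with empirical measure $\mu_N$, the $\lambda$-normalization is $\sigma\propto(K\mu_N)^{-\lambda}\mu_N$. The bistochastic normalization is characterized by $\rho=\mu_N$. For any compactly supported probability measure $\mu$, there is a unique positive continuous function $f$ on its support with $f\,K(f\mu)=1$ [4]. Both normalizations thus also make sense with $\mu$ in place of $\mu_N$, which we call the *population case*.

### II.B. Continuum dynamics of a measure

Let $\mu$ be a compactly supported probability measure. For $1<p\le2$, let $\mathcal G_p$ be the closure of $\{(f,\nabla f):f\in C^\infty(\mathbb R^D)\}$ in $L^p(\mu)\times L^p(\mu;\mathbb R^D)$. As a closed subspace, it is weakly closed. For $u\in L^2(\mu)$ define

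$$\mathrm{Ch}^{(p)}_\mu(u)=\inf\Big\{\int|G|^2d\mu:(u,G)\in\mathcal G_p\Big\},\qquad \mathrm{Ch}_\mu=\mathrm{Ch}^{(2)}_\mu,\qquad \mathrm{Ch}^-_\mu=\sup_{p<2}\mathrm{Ch}^{(p)}_\mu .$$

Then $\mathrm{Ch}^-_\mu\le\mathrm{Ch}_\mu$.

For $p=2$ the optimal $G$ is the one orthogonal to $\{G:(0,G)\in\mathcal G_2\}$, so it depends linearly on $u$. Hence $\mathrm{Ch}_\mu$ is a closed, densely defined quadratic form. We write $\Delta_\mu\ge0$ for its self-adjoint operator, extended to complex functions by linearity. This form is the energy of [5], and it coincides with the Cheeger energy of $(\mathbb R^D,|\cdot|,\mu)$ [6]. For the volume measure of a closed submanifold, $\Delta_\mu$ is the Laplace–Beltrami operator.

### II.C. A light cone for every dataset

**Theorem 1.** *Let $\sigma$ and $\epsilon>0$ be arbitrary. All norms are those of $L^2(\rho)$.*

*1. For $a\in\mathbb R^D$ put $\beta=\sqrt{(e^{\epsilon|a|^2}-1)/\epsilon}$. Then*

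$$\|e^{a\cdot x}\cos(tQ)\,e^{-a\cdot x}\|\le(1+\sqrt2)\cosh(t\beta).\tag{1}$$

*2. Let $t>0$ and $0\le w\le t$. If the convex hulls of $E$ and $E'$ are at distance at least $t+w$, then for $|t'|\le t$,*

$$\|1_{E'}\cos(t'Q)1_E\|\le(1+\sqrt2)\exp\big(-\tfrac23w^{3/2}(\epsilon t)^{-1/2}\big).\tag{2}$$

*3. Let $\sigma$ be supported on $N$ points, and let $\tau>0$, $0<\eta\le1$ and $n\ge1$. Suppose that no chain of at most $n$ hops between data points, each of length at most $(1+\eta)\tau$, joins $E$ to $E'$. Then for $|t|\le n\tau$,*

$$\|1_{E'}\cos(tQ)1_E\|\le\kappa:=5Nn^2\exp\big(-\tfrac23\eta^{3/2}\tau/\sqrt\epsilon\big).\tag{3}$$

*If also $t,s>0$, $t+s\le n\tau$ and $\psi$ is a unit vector supported in $E$, then*

$$\|1_{E'}U^t\psi\|\le\kappa+2\big(\kappa s/\sqrt\epsilon\big)^{1/2}+3\|(1+sQ)^{-1}\psi\|.\tag{4}$$

**Remarks.**

1. For Lebesgue measure on a line in the direction of $a$, the operator in (1) is a Fourier multiplier whose value at frequency zero is $\cosh(t\beta)$. So flat space is extremal, up to the factor $1+\sqrt2$, for all $a$, $t$ and $\epsilon$.
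2. If $\tau\gg\sqrt\epsilon\log(N/\epsilon)$ and $n\tau$ is bounded, we may let $\eta\to0$ while $\kappa$ decays faster than any power of $\epsilon$. The last term of (4) measures the part of $\psi$ with wavelength above $s$. Some such term is needed even in flat space, where $e^{-it\sqrt\Delta}$ does not have finite propagation speed.
3. The kernel matters. For the kernel $1_{|x-y|\le1}$, a step has variance $1/3$ on $\mathbb R$ and $2/3$ on $\mathbb Z$. Long waves on the dataset $\mathbb Z$ then travel $\sqrt2$ times faster than on the line containing it.

The following inequality underlies both theorems.

**Lemma 1.** *For every finite positive measure $\sigma'$ with compact support and every $a\in\mathbb R^D$,*

$$\iint e^{a\cdot(x-y)}k\,d\sigma'd\sigma'\le e^{\epsilon|a|^2}\iint k\,d\sigma'd\sigma',\tag{5}$$

$$\iint (a\cdot(x-y))^2\,k\,d\sigma'd\sigma'\le2\epsilon|a|^2\iint k\,d\sigma'd\sigma'.\tag{6}$$

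*In particular, $\mathbb Ee^{c|Z|}\le C(c,D)$ for every $c>0$, uniformly in $\sigma$ and $\epsilon$.*

*Proof.* Write $k(x,y)=\int e^{i\zeta\cdot(x-y)}d\gamma(\zeta)$, with $\gamma$ a Gaussian probability measure. Completing the square gives $e^{a\cdot(x-y)}k(x,y)=e^{\epsilon|a|^2}k(x-2\epsilon a,y)$. The left side of (5) is therefore

$$e^{\epsilon|a|^2}\int e^{-2i\epsilon a\cdot\zeta}\,|\widehat{\sigma'}(\zeta)|^2d\gamma(\zeta).$$

Bounding the phase by one proves (5). The two sides of (5) agree at $a=0$ and are even in $a$, so comparing second-order terms gives (6). Finally, (5) for $\sigma'=\sigma$ says that $\mathbb Ee^{b\cdot Z}\le e^{|b|^2/2}$ for all $b$, which implies the last claim. □

*Proof of Theorem 1.* **Part 1.** We locate the numerical range of $L_a=e^{a\cdot x}Le^{-a\cdot x}$ for $a\neq0$. Let $u=|u|e^{i\vartheta}$ be a unit vector, and define the symmetric measure

$$d\Gamma=k(x,y)\,|u(x)||u(y)|\,d\sigma(x)\,d\sigma(y).$$

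Its mass is $|\Gamma|=\langle|u|,A|u|\rangle\le1$. Put $\alpha=a\cdot(y-x)$ and $\phi=\vartheta(x)-\vartheta(y)$. Symmetrizing in $x$ and $y$, the number $z=\langle u,L_au\rangle$ satisfies

$$\epsilon z=1-\int\cosh(\alpha+i\phi)\,d\Gamma=1-|\Gamma|-\int(g_1+ig_2)^2d\Gamma,$$

where

$$g_1=\sqrt2\sinh(\alpha/2)\cos(\phi/2),\qquad g_2=\sqrt2\cosh(\alpha/2)\sin(\phi/2).$$

Applying (5) to $\sigma'=|u|\sigma$ gives

$$\int g_1^2\,d\Gamma\le\int(\cosh\alpha-1)\,d\Gamma\le\epsilon\beta^2 .$$

Taking real parts in the formula for $z$ now gives $\int g_2^2\,d\Gamma\le\epsilon(\operatorname{Re}z+\beta^2)$. Taking imaginary parts and using Cauchy–Schwarz,

$$(\operatorname{Im}z)^2\le4\beta^2(\operatorname{Re}z+\beta^2).$$

This inequality is equivalent to $|\operatorname{Im}\sqrt z|\le\beta$.

The Crouzeix–Palencia theorem [7] states that, for a bounded Hilbert space operator $T$ and an entire function $F$, the norm $\|F(T)\|$ is at most $1+\sqrt2$ times the supremum of $|F|$ on the numerical range of $T$. Taking $T=L_a$ and $F(z)=\cos(t\sqrt z)$ proves (1).

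**Part 2.** Take $a$ in a direction that separates the two hulls by their distance, with $\epsilon|a|^2=w/t$. For $0\le r\le1$ we have $e^r-1\le r(1+r/3)^2$, so $\beta\le|a|(1+w/3t)$. By (1), the norm in (2) is at most

$$(1+\sqrt2)\,e^{t\beta-|a|(t+w)}\le(1+\sqrt2)\,e^{-2|a|w/3}.$$

**Part 3.** Write $B=\cos(tQ/n)$ in the orthonormal basis of point masses, and delete the entries between points more than $(1+\eta)\tau$ apart. By (2), this changes $B$ in norm by at most

$$\kappa_0=(1+\sqrt2)N\exp\big(-\tfrac23\eta^{3/2}\tau/\sqrt\epsilon\big).$$

Dividing the result by $1+\kappa_0$ gives a self-adjoint contraction $B'$ with $\|B-B'\|\le2\kappa_0$.

Let $\mathsf T_j$ and $\mathsf U_j$ be the Chebyshev polynomials. Their recurrence gives

$$\mathsf T_n(B)-\mathsf T_n(B')=\mathsf U_{n-1}(B)(B-B')+2\sum_{j=1}^{n-1}\mathsf U_{n-1-j}(B)(B-B')\mathsf T_j(B').$$

On $[-1,1]$ we have $|\mathsf T_j|\le1$ and $|\mathsf U_j|\le j+1$, so this difference has norm at most $2n^2\kappa_0\le\kappa$. Since $\mathsf T_n(B)=\cos(tQ)$ and $1_{E'}\mathsf T_n(B')1_E=0$, we obtain (3).

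For (4), put

$$\chi(q)=\frac2\pi\int_0^q\frac{1-\cos r}{r^2}\,dr=\frac2\pi\int_0^1\frac{1-r}{r}\sin(rq)\,dr .$$

The first formula gives $0\le1-\chi(q)\le3/(1+q)$ for $q\ge0$. Thus $U^t\psi$ differs from $[\cos(tQ)-i\chi(sQ)\sin(tQ)]\psi$ by at most the last term of (4). The second formula gives

$$\chi(sQ)\sin(tQ)=\frac1\pi\int_0^1\frac{1-r}r\big[\cos((t-sr)Q)-\cos((t+sr)Q)\big]dr .$$

Placed between $1_{E'}$ and $1_E$, the bracket has norm at most $\min(2\kappa,\,2sr/\sqrt\epsilon)$, by (3) and $\|Q\|\le\epsilon^{-1/2}$. Bounding the minimum by the geometric mean and integrating completes the proof. □

### II.D. Convergence of the data-driven dynamics

A measure $\mu$ with support $S$ is *doubling* if $\mu(B(x,2r))\le C\mu(B(x,r))$ for all $x\in S$ and $r>0$. It is *Ahlfors $\nu$-regular* if $\mu(B(x,r))\asymp r^\nu$ for $x\in S$ and $0<r\le1$.

**Theorem 2.** *Let $v_1,v_2,\dots$ be independent samples from a probability measure $\mu$ with compact support $S\subset\mathbb R^D$. Let $\epsilon=\epsilon_N\to0$ satisfy*

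$$\frac N{\log N}\,\inf_{x\in S}\mu\big(B(x,\delta\sqrt\epsilon)\big)\to\infty\qquad\text{for every }\delta>0.\tag{7}$$

*Assume one of the following.*

- *(a) The normalization is bistochastic and $\mu$ is doubling. Put $\rho_\infty=\mu$.*
- *(b) The $\lambda$-normalization is used, $\mu=\mathsf p\,\mathcal H^\nu|_S$ is Ahlfors $\nu$-regular, and $S$ is countably $\nu$-rectifiable. Let $\rho_\infty$ be the probability measure proportional to $\mathsf p^{2-2\lambda}\mathcal H^\nu|_S$.*
- *(c) The normalization is bistochastic and $\mathrm{Ch}^-_\mu=\mathrm{Ch}_\mu$. Put $\rho_\infty=\mu$.*

*Write $U^t_\infty=e^{-it\sqrt{\Delta_{\rho_\infty}}}$. Then almost surely, for all $t\in\mathbb R$ and all continuous $\psi$ and $\varphi$,*

$$\|U^t_{\epsilon,N}\psi-\varphi\|_{L^2(\mu_N)}\to\|U^t_\infty\psi-\varphi\|_{L^2(\mu)},\qquad |U^t_{\epsilon,N}\psi|^2\mu_N\rightharpoonup|U^t_\infty\psi|^2\mu .\tag{8}$$

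*In cases (a) and (b), if $\Delta_{\rho_\infty}$ has compact resolvent, then for each $j$ the $j$-th eigenvalue of $\Delta_{\epsilon,N}$ converges to that of $\Delta_{\rho_\infty}$. The same conclusions hold in the population case for any $\epsilon\to0$.*

The first limit in (8) expresses strong convergence in a form that makes sense when $U^t_\infty\psi$ is not continuous. The second gives convergence of the expected position used in [1].

We first prove a deterministic statement whose hypotheses concern the stationary measures, and then verify those hypotheses for samples.

#### II.D.1. Energies

Let $\rho_\infty$ be a probability measure with compact support $S$. Let $\sigma_n$ be supported in $S$, and let $\epsilon_n\to0$. We say that this sequence *resolves* $\rho_\infty$ if there are finite Borel partitions of $S$ with two properties:

- The cells have positive $\rho_\infty$-measure and maximal diameter $o(\sqrt{\epsilon_n})$.
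- The functions $w_n$, equal to $\rho_n(C)/\rho_\infty(C)$ on each cell $C$, lie between two positive constants and tend to $1$ in $\rho_\infty$-measure.

In particular, $\rho_n\rightharpoonup\rho_\infty$.

**Proposition 1.** *Suppose that $(\sigma_n,\epsilon_n)$ resolves $\rho_\infty$.*

*1. For real $f\in C^\infty(\mathbb R^D)$, we have $\limsup\mathcal E_n(f)\le\int|\nabla f|^2d\rho_\infty$.*

*2. If real functions $u_n$ are bounded in $L^2(\rho_n)$ and $u_n\rho_n\rightharpoonup u\rho_\infty$, then $\liminf\mathcal E_n(u_n)\ge\mathrm{Ch}^-_{\rho_\infty}(u)$.*

*3. Part 2 holds with $\mathrm{Ch}_{\rho_\infty}$ in place of $\mathrm{Ch}^-_{\rho_\infty}$ if, uniformly in $n$,*

$$\mathbb E\big[e^{|Z|}\,\big|\,Y\big]\le C.\tag{9}$$

We need a local form of (6).

**Lemma 2.** *If $(\sigma_n,\epsilon_n)$ resolves $\rho_\infty$, then for every continuous vector field $b$,*

$$\limsup_n\mathbb E\,(b(Y)\cdot Z)^2\le\int|b|^2d\rho_\infty .$$

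*Proof.* Take a grid of cubes $R_i$ whose faces are $\rho_\infty$-null. Let $\tilde b$ equal a constant $b_i$ on each $R_i$. The pair $(X,Y)$ converges in law to a pair of equal points with law $\rho_\infty$. So the probability that $X$ and $Y$ lie in different cubes tends to zero. Since $\mathbb E|Z|^4$ is bounded, this event contributes $o(1)$.

Applying (6) to the restriction of $\sigma_n$ to each cube gives

$$\mathbb E\,(\tilde b(Y)\cdot Z)^2\le\sum_i|b_i|^2\rho_n(R_i)+o(1)\longrightarrow\int|\tilde b|^2d\rho_\infty .$$

Also $\|(b-\tilde b)(Y)\cdot Z\|_{L^2}\le\sqrt D\,\sup_S|b-\tilde b|$. Refining the grid proves the claim. □

*Proof of Proposition 1.* For smooth $f$,

$$\frac{f(X)-f(Y)}{\sqrt{2\epsilon_n}}=\nabla f(Y)\cdot Z+O(\sqrt{\epsilon_n}\,|Z|^2).$$

Part 1 follows from Lemmas 1 and 2.

For parts 2 and 3, pass to a subsequence along which $\mathcal E_n(u_n)$ tends to its lower limit $e$, which we may assume finite. Put

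$$f_n=A_nu_n\in C^\infty(\mathbb R^D),\qquad \xi=\frac{u_n(X)-u_n(Y)}{\sqrt{2\epsilon_n}},$$

so that $\mathbb E\xi^2=\mathcal E_n(u_n)$.

*The extension away from the data.* Given $(X,Y)$, draw $Y'$ from $\rho_\infty$ conditioned on the cell of $Y$. Then $Y'$ has law $w_n\rho_\infty$. The vector $V=(Y'-Y)/\sqrt{2\epsilon_n}$ satisfies $|V|\le\delta_n$ for a deterministic sequence $\delta_n\to0$. Write $\mathbb E'$ for expectation given $(Y,Y')$.

The transition law from $Y'$ has density

$$\Lambda=e^{V\cdot Z}/\mathbb E'e^{V\cdot Z}$$

with respect to the transition law from $Y$. Differentiating the definition of $A$ shows that $\nabla(Au)(y)$ is $1/2\epsilon$ times the covariance of $u(x)$ and $x$ under the transition law from $y$. Hence

$$f_n(Y')-u_n(Y)=\sqrt{2\epsilon_n}\;\mathbb E'[\xi\Lambda],\qquad \nabla f_n(Y')=\mathbb E'[\xi W],\tag{10}$$

where $W=\Lambda\,(Z-\mathbb E'[\Lambda Z])$.

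Jensen's inequality gives

$$\Lambda\le\exp\big(\delta_n|Z|+\delta_n\mathbb E'|Z|\big).\tag{11}$$

By Lemma 1, $\Lambda$ is therefore bounded in every $L^q$ with $q<\infty$. It tends to $1$ in probability, because $e^{V\cdot Z}\to1$ in $L^1$. Consequently

$$\Lambda\to1\quad\text{and}\quad W-(Z-\mathbb E'Z)\to0\qquad\text{in every }L^q,\ q<\infty.\tag{12}$$

*Weak limits.* Fix $1<p<2$. By (10), (12), Hölder's inequality and the lower bound on $w_n$,

$$\|f_n(Y')-u_n(Y)\|_{L^p}\to0,\qquad \|f_n\|_{L^p(\rho_\infty)}+\|\nabla f_n\|_{L^p(\rho_\infty)}\le C.\tag{13}$$

Under (9), the bound (11) gives $\mathbb E'[\Lambda^2+|W|^2]\le C$ for large $n$. Conditional Cauchy–Schwarz then gives (13) for $p=2$, and in that case we take $p=2$ below.

Along a subsequence, $(f_n,\nabla f_n)$ converges weakly in $L^p(\rho_\infty)$ to an element of $\mathcal G_p$. Since $w_n\to1$ in every $L^q$ with $q<\infty$, each continuous $\varphi$ satisfies

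$$\int f_n\varphi\,d\rho_\infty=\mathbb E[f_n(Y')\varphi(Y')]+o(1)=\mathbb E[u_n(Y)\varphi(Y)]+o(1).$$

The limit is therefore $(u,G)$ for some $G$.

*The constant.* For a continuous vector field $b$, (10) and (12) give

$$\int b\cdot G\,d\rho_\infty=\lim\mathbb E\big[\xi\;b(Y')\cdot W\big]=\lim\mathbb E\big[\xi\;b(Y)\cdot(Z-\mathbb E'Z)\big].$$

Subtracting a conditional mean does not increase the $L^2$ norm. By Cauchy–Schwarz and Lemma 2, the right side is at most $\sqrt e\,\|b\|_{L^2(\rho_\infty)}$. Thus $G\in L^2(\rho_\infty)$ and $\int|G|^2d\rho_\infty\le e$. This proves $\mathrm{Ch}^{(p)}_{\rho_\infty}(u)\le e$, and with it parts 2 and 3. □

#### II.D.2. Samples and normalizations

**Lemma 3.** *In each case of Theorem 2, the weighted samples almost surely resolve $\rho_\infty$, and $\rho_N\asymp\mu_N$. In cases (a) and (b), condition (9) holds. The same is true in the population case.*

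*Proof.* By (7), there are $r_N=o(\sqrt\epsilon)$ with $N\inf_S\mu(B(x,r_N))/\log N\to\infty$. Take the Voronoi cells of a maximal $2r_N$-separated subset of $S$. Each has diameter at most $4r_N$ and contains an open ball of $S$ of radius $r_N$. For large $N$ there are thus at most $N$ cells. The Chernoff bound and the Borel–Cantelli lemma give

$$\max_C|\mu_N(C)/\mu(C)-1|\to0\qquad\text{almost surely}.\tag{14}$$

In the population case (14) is trivial. For bistochastic weights $\rho_N=\mu_N$, so (14) proves that $\mu$ is resolved in cases (a) and (c).

*Condition (9) in case (a).* For $x\in S$, put $B_x=B(x,\sqrt\epsilon)$ and $m(x)=\mu(B_x)$. Doubling and (14) give

$$\mu_N(B_x)\asymp m(x),\qquad m(x)\le C\big(1+|x-y|/\sqrt\epsilon\big)^Cm(y).$$

Since $k\ge e^{-1}$ on $B_x\times B_x$,

$$\sigma(B_x)^2\le e\,\rho_N(B_x)\le Cm(x).\tag{15}$$

Summing over a maximal $\sqrt\epsilon$-separated subset of $S$ gives, for $y\in S$,

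$$\int k(x,y)\,e^{|x-y|/\sqrt{2\epsilon}}\,d\sigma(x)\le C\sqrt{m(y)}.\tag{16}$$

In particular $K\sigma\le C\sqrt m$. Because $\sigma=\mu_N/K\sigma$, it follows that $\sigma(B_y)\ge c\sqrt{m(y)}$, and so $K\sigma(y)\ge c\sqrt{m(y)}$. Dividing (16) by this bound proves (9).

*Case (b).* Put

$$\mathcal Kg=(4\pi\epsilon)^{-\nu/2}K(g\mu),\qquad q=\mathcal K1,\qquad g_\epsilon=q^{-\lambda}\mathcal K(q^{-\lambda}).$$

The population stationary measure is proportional to $g_\epsilon\mu$. Ahlfors regularity gives $q\asymp1$ and $g_\epsilon\asymp1$ on $S$. It also shows that the operators $\mathcal K$ are uniformly bounded on $L^1(\mu)$.

At $\mu$-almost every $x$, the rescaled measures $r^{-\nu}\mu(x+r\,\cdot)$ converge locally weakly to $\mathsf p(x)$ times Lebesgue measure on a $\nu$-plane [8, Theorem 2.83]. Ahlfors regularity controls the Gaussian tails. Hence $q\to\mathsf p$ almost everywhere, and $\mathsf p\asymp1$. It follows that $\mathcal Kg\to\mathsf pg$ in $L^1(\mu)$, first for continuous $g$ and then for all $g\in L^1(\mu)$. Therefore $g_\epsilon\to\mathsf p^{1-2\lambda}$ in $L^1(\mu)$.

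As one argument moves within a cell, $k(x,y)$ changes by at most $o(1)\,e^{-|x-y|^2/8\epsilon}$. So $q$ and $g_\epsilon$ vary by $o(1)$ on each cell. By (14), replacing $\mu$ by $\mu_N$ changes first $q$, and then $g_\epsilon$, by $o(1)$ uniformly on $S$. Thus $\rho_N\asymp\mu_N$ and, uniformly over cells,

$$\frac{\rho_N(C)}{\rho_\infty(C)}=(1+o(1))\,\frac{\int_Cg_\epsilon\,d\mu}{\int_C\mathsf p^{1-2\lambda}\,d\mu}.$$

These ratios are bounded above and below and tend to $1$ in measure. Finally, $\sigma$ is comparable to a constant multiple of $\mu_N$, so Ahlfors regularity and (14) give (9). □

#### II.D.3. Propagators

*Proof of Theorem 2.* Write $L_N=\Delta_{\epsilon,N}$ and $\Delta=\Delta_{\rho_\infty}$. By Lemma 3, Proposition 1 applies, and in all three cases its lower bound is $\mathrm{Ch}_{\rho_\infty}$.

For real continuous $\varphi$ and $z>0$,

$$\langle\varphi,(L_N+z)^{-1}\varphi\rangle_{\rho_N}=\max_u\big\{2\langle\varphi,u\rangle_{\rho_N}-z\|u\|_{\rho_N}^2-\mathcal E_N(u)\big\}.$$

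Testing with smooth $u$ and using part 1 of Proposition 1 shows that the lower limit is at least $\langle\varphi,(\Delta+z)^{-1}\varphi\rangle_{\rho_\infty}$.

The maximizers $u_N$ have bounded norm. Along subsequences, $u_N\rho_N\rightharpoonup u\rho_\infty$ with $\|u\|\le\liminf\|u_N\|$. The lower bound of Proposition 1 then gives the matching upper limit.

The spectral measures of $\varphi$ thus have convergent Stieltjes transforms and convergent total masses, so they converge weakly. By polarization,

$$\langle\varphi,F(L_N)\psi\rangle_{\rho_N}\to\langle\varphi,F(\Delta)\psi\rangle_{\rho_\infty}$$

for all continuous $\varphi,\psi$ and all bounded continuous $F$. Take $F(s)=e^{-it\sqrt s}$. Since the propagators are unitary,

$$\|U^t_{\epsilon,N}\psi-\varphi\|_{\rho_N}\to\|U^t_\infty\psi-\varphi\|_{\rho_\infty}.$$

Now choose a continuous $\varphi'$ arbitrarily close to $U^t_\infty\psi$. Since $\rho_N\asymp\mu_N$ and $\rho_\infty\asymp\mu$, both propagated states in (8) can be replaced by $\varphi'$ with arbitrarily small error. After this replacement, (8) follows from $\mu_N\rightharpoonup\mu$.

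It remains to treat the eigenvalues. For the upper bound, approximate the first $j$ eigenfunctions of $\Delta$, together with their optimal gradients, by smooth functions. Then apply part 1 of Proposition 1 and the min–max principle.

For the lower bound, take the first $j$ orthonormal eigenvectors of $L_N$. By (13) with $p=2$, their extensions are bounded in the form domain of $\Delta$. By compactness they converge strongly along a subsequence, and by (13) the limits are orthonormal. Applying part 3 of Proposition 1 to each linear combination and using min–max completes the proof. □

## III. APPLICATIONS

### III.A. Crossings, edges and jumps in density

Let $e_1,\dots,e_J$ be distinct unit vectors in $\mathbb R^2$. Consider the hemispheres

$$\mathcal M_j=\{(y,se_j)\in\mathbb R^\nu\times\mathbb R^2:\ |y|^2+s^2=1,\ s\ge0\},$$

which share an equator. Let $\mu$ have constant density $\mathsf p_j>0$ on $\mathcal M_j$. This model includes an edge ($J=1$), a sphere with a jump in density ($J=2$) and two crossing spheres ($J=4$). Put

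$$\omega_j=\mathsf p_j^{2-2\lambda}\Big/\sum_i\mathsf p_i^{2-2\lambda},$$

taking $\lambda=\tfrac12$ in this formula for bistochastic weights. Identify each $\mathcal M_j$ with the upper half of the round sphere $\mathbb S^\nu$, and let $x\mapsto x^*$ be reflection in the equator.

**Proposition 2.** *Let $\psi$ be supported in $\mathcal M_1$. Extend it by zero to $\mathbb S^\nu$ and put $\Psi_t=e^{-it\sqrt{\Delta_{\mathbb S^\nu}}}\psi$. The limit in Theorem 2 is given on $\mathcal M_j$ by*

$$U^t_\infty\psi(x)=\delta_{1j}\Psi_t(x)+(2\omega_1-\delta_{1j})\,\Psi_t(x^*).$$

*Proof.* If $(u,G)\in\mathcal G_2$, the restrictions $u_j$ lie in $H^1(\mathcal M_j)$ and have a common trace on the equator. The tangential part of $G$ is $\nabla u_j$.

Conversely, piecewise smooth tuples are dense among tuples with a common trace, because $u_j-u_1\in H^1_0$. Such a tuple is Lipschitz on $S$, since the hemispheres meet at positive angles. Extending it to a Lipschitz function, mollifying and taking a weak limit gives $(u,G)\in\mathcal G_2$ for some $G$.

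Every smooth normal field supported away from the equator is the gradient along $S$ of a smooth function vanishing on $S$. These fields are dense among square-integrable normal fields, so the normal part of $G$ can be removed. Hence $\mathrm{Ch}_{\rho_\infty}$ is the $\omega$-weighted sum of the Dirichlet energies, on tuples with a common trace.

The decomposition $u_j=\bar u+(u_j-\bar u)$, with $\bar u=\sum\omega_ju_j$, is orthogonal for both the norm and the energy. The first part evolves with Neumann conditions and the second with Dirichlet conditions. By reflection, the solution on $\mathcal M_j$ is

$$\omega_1\big(\Psi_t(x)+\Psi_t(x^*)\big)+(\delta_{1j}-\omega_1)\big(\Psi_t(x)-\Psi_t(x^*)\big).\qquad\square$$

For a coherent state with $h\to0$, the wave $\Psi_t$ concentrates at a point moving along a great circle. After it crosses the equator, a fraction $(2\omega_1-1)^2$ of the $\rho_\infty$-mass has been reflected, and a fraction $4\omega_1\omega_j$ has entered each other sheet. For two equally sampled crossing spheres, all four fractions equal $1/4$. The expected position is then $(y,0)$ with $|y|<1$, which lies on neither sphere.

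### III.B. Mixtures of dimensions

Let $\mu=\mu_1+\dots+\mu_J$, where $\mu_j$ has a smooth positive density on a closed submanifold $\mathcal M_j$. The dimensions are arbitrary, and $\mu$ need not be doubling.

**Proposition 3.** *Suppose that $\mu_i\{x:\operatorname{dist}(x,\mathcal M_j)<r\}=O(r^2)$ whenever $i<j$. Then case (c) of Theorem 2 applies, and $\Delta_\mu$ is the direct sum of the weighted Laplace–Beltrami operators of the $(\mathcal M_j,\mu_j)$.*

The hypothesis holds if $\mathcal M_i$ meets each later $\mathcal M_j$ cleanly, in codimension at least two in $\mathcal M_i$. Light then stays on its own component, and the intersections have no effect in the limit.

*Proof.* The $\mu_j$ are mutually singular. Restricting to each component shows that $\mathrm{Ch}^{(p)}_\mu(u)\ge\sum_j\int|\nabla_{\mathcal M_j}u_j|^2d\mu_j$ for every $p$.

For the reverse bound on $\mathrm{Ch}_\mu$, it suffices to take smooth $u_j$. Extend each to a smooth function $f_j$ whose gradient along $\mathcal M_j$ is tangential. Let $\chi_j$ be a smooth logarithmic cutoff, equal to $1$ within distance $r^2$ of $\mathcal M_j$ and to $0$ beyond distance $r$. The hypothesis gives

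$$\int(\chi_j^2+|\nabla\chi_j|^2)\,d\mu_i=O\big(1/\log(1/r)\big)\qquad(i<j).$$

Start with $f=f_1$. For $j=2,\dots,J$, replace $f$ by $f+\chi_j(f_j-f)$, choosing $r$ small at each step. The result approximates every $u_j$, together with its tangential gradient, in $L^2(\mu_j)$. □

### III.C. A fractal

**Proposition 4.** *For the uniform measure $\mu$ on the standard Sierpiński carpet, $\Delta_\mu=0$. With bistochastic weights and under (7), $U^t_{\epsilon,N}$ therefore converges to the identity for every $t$.*

*Proof.* The ternary digits of either coordinate are independent, with probabilities $3/8$, $1/4$ and $3/8$. The marginals of $\mu$ are thus singular with respect to Lebesgue measure.

Given $\delta>0$, choose a compact Lebesgue-null set of marginal mass at least $1-\delta$. There is a smooth $g$ with $0\le g'\le1$, with $g'=0$ on this set, and with $|g(s)-s|\le\delta$. For smooth $f$, the function $f(g(x_1),g(x_2))$ is within $O(\delta)$ of $f$ and has energy $O(\delta)$. By lower semicontinuity, $\mathrm{Ch}_\mu=0$. The measure is doubling, so case (a) applies. □

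## IV. A DENSITY FOR WHICH CONVERGENCE FAILS

For bistochastic weights, parts 1 and 2 of Proposition 1 hold for every compactly supported measure. One might hope that Theorem 2 does as well. The following example shows that it does not.

**Proposition 5.** *There are a measure $\mu$ with bounded density on $[-1,1]$ and scales $\epsilon_j\to0$ for which (8) fails in the bistochastic population case.*

*Proof.* For $j\ge1$ put

$$R_j=4^j,\qquad\delta_j=e^{-3R_j^2/2},\qquad\ell_j=\delta_jR_j^{-3/2},\qquad r_j=R_j\ell_j,\qquad\epsilon_j=\ell_j^2/2 .$$

Let $w(x)=\delta_j\sqrt{|x|/r_j}$ for $2r_{j+1}<|x|<r_j$, and let $w=1$ elsewhere in $[-1,1]$. Take $\mu\propto w\,dx$.

We have $\int w^{-1}dx\le2+4\sum_jR_j^{-1/2}<\infty$. By Cauchy–Schwarz, the oscillation of a smooth function is at most $C\|f'\|_{L^2(\mu)}$. So $\mathrm{Ch}_\mu$ vanishes only on constants.

We show that nevertheless $\mathcal E_j(\operatorname{sgn})\to0$. Drop the index $j$ and use $\ell$ as the unit of length. The kernel becomes $e^{-(x-y)^2/2}$. Let $d\tilde\mu=w(\ell y)\,dy$, and let $\tilde\sigma=f\tilde\mu$ satisfy $f\,K\tilde\sigma=1$. By uniqueness, $f$ is even. In these units,

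$$\mathcal E_j(\operatorname{sgn})\le\frac C\ell\iint_{x<0<y}k\,d\tilde\sigma\,d\tilde\sigma .$$

As in (15), unit intervals have bounded $\tilde\sigma$-mass. Hence $K\tilde\sigma\le C$ and $f\ge c$. Since $\tilde\mu$ has density one on $[R,R+1]$, it follows that $f\le Ce^{(R+1)^2/2}$ on $[0,R]$. We split the integral into three parts.

- Pairs with $|x|,|y|\ge R$ contribute at most $Ce^{-2R^2}$.
- Since $\tilde\mu([0,R])\le2\delta R$, pairs with $|x|,|y|<R$ contribute at most $C\delta^2R^2e^{(R+1)^2}$.
- For $x\le-R$ and $0<y<R$ we have $k(x,y)\le e^{-2Ry}k(-x,y)$. By evenness, these pairs and their mirror images contribute at most
$$2\int_0^Re^{-2Ry}\,d\tilde\mu(y)\le C\delta R^{-2}+4r_{j+1}/\ell .$$

Each contribution is $O(\delta R^{-2})$. Thus $\mathcal E_j(\operatorname{sgn})=O(R_j^{-1/2})\to0$, and

$$\|U_j^t\operatorname{sgn}-\operatorname{sgn}\|\le|t|\,\mathcal E_j(\operatorname{sgn})^{1/2}\to0 .$$

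If (8) held, the unitaries $U^t_j$ would converge strongly on $L^2(\mu)$. Then $e^{-it\sqrt{\Delta_\mu}}$ would fix $\operatorname{sgn}$ for all $t$, forcing $\mathrm{Ch}_\mu(\operatorname{sgn})=0$. This is a contradiction. □

## V. RELATED WORK

The propagator and its use for measuring distances are due to Kumar and Sarovar [1]. Its convergence theory [2] assumes a smooth closed manifold with a smooth positive density. In that setting it provides rates and a joint limit in $h$, $\epsilon$ and $N$, which Theorem 2 does not.

Graph Laplacians have been studied for several particular departures from that setting. García Trillos and Slepčev [9] proved spectral convergence on Lipschitz domains near the connectivity scale. Lu [11], building on Burago, Ivanov and Kurylev [10], treated manifolds with boundary and spaces glued from manifolds of equal dimension. The junction operator of Section III.A is the one to be expected from that work. Pointwise behavior at edges and intersections is described in [12], and unions of manifolds are studied for clustering in [13, 14]. Spectral stability for general metric measure spaces at a given bandwidth is developed in [15, 16]. Bistochastic normalization is analyzed for smooth models in [17–19].

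Our proof borrows the variational scheme and the coupling of samples to the population from [9], and the use of a smoothing extension from [10]. The new step is to obtain both energy bounds, with matching constants, from Lemma 1. This replaces the local comparison with Euclidean space on which those arguments rely.

In the population case, Proposition 1 is a formula of Bourgain–Brezis–Mironescu type [20]. On metric measure spaces, such formulas with an exact constant have been proved under doubling, a Poincaré inequality and a hypothesis on tangent spaces; see Górny [21]. For general spaces, Kumagai and Sturm [22] construct subsequential limits of nonlocal energies. We know of no earlier result that identifies the limit for every doubling measure in Euclidean space. That Sobolev gradients of a general measure can depend on the exponent was shown by Di Marino and Speight [23], whose weights on the line suggested the example in Section IV.

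When $\sigma$ is the counting measure of a lattice, the inequality of Lemma 1 and its Fourier proof go back to Banaszczyk [24]. Exponential weights and Chebyshev polynomials are standard tools for off-diagonal bounds on graphs [25, 26]. Those bounds measure distance in hops, or use the largest conditional second moment of a step. For a Gaussian graph, that moment can be of order $\log N$ times its flat value, as one point near a large cluster shows. Theorem 1 avoids this loss by applying Lemma 1 to the data reweighted by the modulus of the state. The passage from a parabolic numerical range to a bound on the cosine family follows Crouzeix and Haase; see [27].

## References

1. A. Kumar, M. Sarovar, Shining light on data: Geometric data analysis through quantum dynamics, arXiv:2212.00682.
2. A. Kumar, On a quantum-classical correspondence: from graphs to manifolds, arXiv:2112.10748.
3. R. Coifman, S. Lafon, Diffusion maps, *Appl. Comput. Harmon. Anal.* 21 (2006).
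4. P. Knopp, R. Sinkhorn, A note concerning simultaneous integral equations, *Canad. J. Math.* 20 (1968).
5. G. Bouchitté, G. Buttazzo, P. Seppecher, Energies with respect to a measure and applications to low dimensional structures, *Calc. Var. PDE* 5 (1997).
6. S. Di Marino, D. Lučić, E. Pasqualetto, A short proof of the infinitesimal Hilbertianity of the weighted Euclidean space, *C. R. Math.* 358 (2020).
7. M. Crouzeix, C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, *SIAM J. Matrix Anal. Appl.* 38 (2017).
8. L. Ambrosio, N. Fusco, D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems* (Oxford, 2000).
9. N. García Trillos, D. Slepčev, A variational approach to the consistency of spectral clustering, *Appl. Comput. Harmon. Anal.* 45 (2018).
10. D. Burago, S. Ivanov, Y. Kurylev, A graph discretization of the Laplace–Beltrami operator, *J. Spectr. Theory* 4 (2014).
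11. J. Lu, Graph approximations to the Laplacian spectra, *J. Topol. Anal.* 14 (2022).
12. M. Belkin, Q. Que, Y. Wang, X. Zhou, Toward understanding complex spaces: graph Laplacians on manifolds with singularities and boundaries, *COLT* (2012).
13. N. García Trillos, P. He, C. Li, Large sample spectral analysis of graph-based multi-manifold clustering, *J. Mach. Learn. Res.* 24 (2023).
14. H. Chen, C. Li, Minimax rates and improved spectral convergence for multi-manifold clustering, arXiv:2610.15892.
15. D. Burago, S. Ivanov, Y. Kurylev, Spectral stability of metric-measure Laplacians, *Israel J. Math.* 232 (2019).
16. V. Divol, Spectral stability of empirical metric-measure Laplacians, arXiv:2608.23150.
17. N. Marshall, R. Coifman, Manifold learning with bi-stochastic kernels, *IMA J. Appl. Math.* 84 (2019).
18. C. Wormell, S. Reich, Spectral convergence of diffusion maps: improved error bounds and an alternative normalization, *SIAM J. Numer. Anal.* 59 (2021).
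19. X. Cheng, B. Landa, Bi-stochastically normalized graph Laplacian: convergence to manifold Laplacian and robustness to outlier noise, *Inf. Inference* 13 (2024).
20. J. Bourgain, H. Brezis, P. Mironescu, Another look at Sobolev spaces, in *Optimal Control and Partial Differential Equations* (IOS Press, 2001).
21. W. Górny, Bourgain–Brezis–Mironescu approach in metric spaces with Euclidean tangents, *J. Geom. Anal.* 32 (2022).
22. T. Kumagai, K.-T. Sturm, Construction of diffusion processes on fractals, $d$-sets, and general metric measure spaces, *J. Math. Kyoto Univ.* 45 (2005).
23. S. Di Marino, G. Speight, The $p$-weak gradient depends on $p$, *Proc. Amer. Math. Soc.* 143 (2015).
24. W. Banaszczyk, New bounds in some transference theorems in the geometry of numbers, *Math. Ann.* 296 (1993).
25. T. K. Carne, A transmutation formula for Markov chains, *Bull. Sci. Math.* 109 (1985).
26. F. Bauer, B. Hua, S.-T. Yau, Sharp Davies–Gaffney–Grigor'yan lemma on graphs, *Math. Ann.* 368 (2017).
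27. M. Haase, *The Functional Calculus for Sectorial Operators* (Birkhäuser, 2006), Chapter 7.
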